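# The Price of One Hidden Layer: a Shattering Formula for Functional Multi-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional Multi-Layer Perceptrons (MLP) with one hidden layer are universal approximators, so they can imitate deeper ones. We determine how large the imitation must be, for every bounded symmetric convex set of input functions, in any normed space and at any fixed depth. Up to logarithmic factors, the logarithm of the size needed to imitate all networks of unit norm within $\varepsilon$ is the largest $n$ such that the inputs shatter $n$ weight functions with margin $n\varepsilon$. We deduce the exact exponents for $L^p$ balls and Sobolev balls. For those sets, the lower bound holds whatever the weights and the continuous activation functions of the shallow network.

## 1 Introduction

Functional Data Analysis (FDA, see Ramsay and Silverman, 1997) deals with observations that are curves, spectra or surfaces. Rossi and Conan-Guez (2005) adapted Multi-Layer Perceptrons (MLP) to such data. In their functional MLP, each neuron of the first layer integrates the input against a weight function, and later layers are numerical. Building on Stinchcombe (1999), they proved that one hidden layer can approximate any continuous map on a compact subset of $L^p(\mu)$. Their model allows any number of hidden layers, but their approximation results and their experiments use only one.

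Universal approximation does not say what this choice costs. Rates for general smooth functionals (see e.g. Mhaskar and Hahm, 1997) do not settle the question, because they ignore the structure of the target network. For numerical inputs, some networks with two hidden layers need exponentially many neurons when rewritten with one (Eldan and Shamir, 2016; Daniely, 2017), and there are upper bounds for networks with bounded weights (Venturi et al., 2022). Those bounds do not match. Nor do they explain the role of the input set, which is central in FDA, where the dimension is infinite and the usual prior knowledge is regularity.

In this paper, we show that one combinatorial quantity gives the answer for all bounded symmetric convex input sets. Let $n(\varepsilon)$ be the largest $n$ for which there are $n$ weight functions of norm at most one on which the inputs produce every pattern of values $\pm n\varepsilon$. Then imitating all deep functional MLP of unit norm within $\varepsilon$ requires a hidden layer of size $e^{n(\varepsilon)}$, and this size is enough, up to logarithmic factors in the exponent. The same quantity governs every fixed depth from two hidden layers on, and both sigmoidal and ReLU networks.

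The input set need not be compact. On the whole unit ball of $L^2$, the size is $\exp(\varepsilon^{-2/3+o(1)})$. On a ball of curves with two square integrable derivatives, it is $\exp(\varepsilon^{-2/7+o(1)})$. The main new ingredient is geometric: a symmetric convex set that shatters few coordinates has a section of small codimension and small mean square radius.

Section 2 defines the model and Section 3 states the main results. Section 4 applies them to classical sets of functions. Section 5 compares them with earlier work and gives the origin of our tools. Section 6 concludes, and all proofs are gathered in Section 7.

## 2 Deep functional Multi-Layer Perceptrons

### 2.1 Functional data

We work in the following setting (hypothesis $H_a$):

1. $E$ is a real normed space.
2. $V$ is a linear subspace of the dual $E^*$, with the dual norm. Its elements are the *weight functions*, and $\langle f,g\rangle$ is the value of $f\in V$ at $g\in E$.
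3. The inputs form a nonempty convex subset $K$ of the unit ball of $E$, with $K=-K$.

The basic example is $E=L^p(\mu)$, $V=L^q(\mu)$ with $q$ conjugate to $p$, and $\langle f,g\rangle=\int fg\,d\mu$. Several functional inputs are handled by a product space.

### 2.2 Activation function

The activation function $T:\mathbb R\to\mathbb R$ is subject to two conditions (hypothesis $H_b$):

1. $T$ is 1-Lipschitz.
2. One of the functions $S=T$ and $S=T(\cdot+1)-T$ satisfies $\int(1+|t|)|S'(t)|\,dt<\infty$ and $\int S'\neq0$.

The first choice of $S$ covers $\tanh$ and the logistic function. The second covers ReLU and softplus.

### 2.3 Functional MLP

**Definition 1.** A functional MLP with no hidden layer is a map $H(g)=b+\langle f,g\rangle$ with $f\in V$. Its norm is $\|H\|=\|f\|$. A functional MLP with $L\ge1$ hidden layers and its norm are given by finite sums
$$H(g)=b+\sum_j a_jT(H_j(g)),\qquad \|H\|=\sum_j|a_j|\,\|H_j\|,$$
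where each $H_j$ has $L-1$ hidden layers.

This is the path norm of Neyshabur et al. (2015). It places no restriction on thresholds or on the number of neurons. For a layered network, it is at most the product of the Euclidean norms of the weights of the layers, each weight function being counted through its norm. It is therefore controlled by weight decay, the penalty used by Rossi and Conan-Guez (2005).

## 3 The cost of universal approximation

### 3.1 Definitions and notations

**Definition 2.** We denote by $k_L(\varepsilon)$ the smallest integer $k\ge1$ with the following property: for every functional MLP $H$ with $L$ hidden layers and $\|H\|\le1$, there is a functional MLP $R$ with one hidden layer, at most $k$ neurons and $\|R\|\le k$, such that $\sup_K|H-R|\le\varepsilon$. If there is no such $k$, then $k_L(\varepsilon)=\infty$.

**Definition 3.** Let $f_1,\dots,f_n\in V$ have norm at most one. The set $K$ *shatters* them with margin $\gamma>0$ if there is a map $G:[-1,1]^n\to K$ such that
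$$\langle f_i,G(x)\rangle=\gamma x_i\quad\text{for all }i\text{ and }x.$$
The shattering is *linear* if $G$ can be chosen linear. We denote by $d(\gamma)$ the supremum of the sizes of the families shattered with margin $\gamma$.

This is the fat-shattering dimension of Kearns and Schapire (1994), with inputs viewed as functions of the weights. Indeed, suppose that for some levels $r_i$ and every sign vector $\sigma$ there is $g_\sigma\in K$ with $\sigma_i(\langle f_i,g_\sigma\rangle-r_i)\ge\gamma$. Consider the images in $\mathbb R^n$ of the points $(g_\sigma-g_{-\sigma})/2$. Their convex hull has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^n$.

**Definition 4.** The *critical dimension* is
$$n(\varepsilon)=\max\{n\ge1:\ d(n\varepsilon)\ge n\},$$
with $n(\varepsilon)=0$ if the set is empty. It is at most $1/\varepsilon$.

### 3.2 Main results

Below, $c$ and $C$ are positive constants that depend only on $L$ and $T$. In particular, they do not depend on $E$, $V$ or $K$.

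**Theorem 1.** *Assume $H_a$ and $H_b$. Let $L\ge2$, $0<\varepsilon\le1/2$ and $\Lambda=\log\big((2+d(c\varepsilon))/\varepsilon\big)$. Then*
$$c\,\varepsilon\max\big\{e^{c\,n(\varepsilon)},\ d(C\varepsilon)\big\}\ \le\ k_L(\varepsilon)\ \le\ \exp\big(C\,(n(\varepsilon)+1)\,\Lambda^{L+4}\big).$$

The exponential lower bound holds in a stronger form.

**Theorem 2.** *Assume $H_a$ and $H_b$, let $L\ge2$, and suppose that $K$ shatters $n\ge C$ weight functions with margin $n\varepsilon$. There are a functional MLP $H$ with $L$ hidden layers and $\|H\|\le1$, and a probability measure $P$ on $K$, such that $\|H-R\|_{L^2(P)}\le\varepsilon$ has the following consequences.*

1. *If $R$ is a functional MLP with one hidden layer, then $\|R\|\ge\varepsilon e^{cn}$.*
2. *If the shattering is linear and $R(g)=\sum_{l=1}^k\varphi_l(\langle w_l,g\rangle)$, with arbitrary $w_l\in E^*$ and arbitrary continuous $\varphi_l$, then $k\ge e^{cn}$.*

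### 3.3 Discussion

The critical dimension comes from two reductions of the error, each of which costs about $e^n$ neurons. Suppose that $K$ cannot shatter $n$ weight functions with margin $\gamma$. First, about $n$ linear measurements of the input determine the first layer of the deep network with root mean square error about $\gamma$. Second, interactions between about $n$ first layer neurons at a time divide this error by $n$. The resulting error is $\gamma/n$, and Theorem 2 shows that no other construction does essentially better.

The lower bound $c\varepsilon\, d(C\varepsilon)$ shows that some dependence on $d$ is necessary. When $d(\gamma)$ is polynomial in $1/\gamma$, we have $\Lambda=O(\log(1/\varepsilon))$. In that case, part 1 of the proof also prunes the deep network to polynomially many neurons, so the gap in Theorem 1 is a gap between network sizes.

The results also have a statistical meaning. For any data distribution with inputs in $K$ and any 1-Lipschitz loss, one hidden layer of size $k_L(\varepsilon)$ comes within $\varepsilon$ of the risk of every network with $L$ hidden layers and unit norm. Theorem 2 gives a noise free regression problem on which much smaller networks have root mean square error above $\varepsilon$, however they are trained.

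## 4 Classical sets of functions

### 4.1 Lebesgue and Sobolev balls

Let $E=L^p([0,1]^u)$ and $V=L^q([0,1]^u)$, with $1<p\le\infty$. For an integer $s\ge0$, let
$$K=\Big\{g:\ \sum_{|a|\le s}\|\partial^ag\|_p\le1\Big\}.$$

**Corollary 3.** *Assume $H_b$, $L\ge2$ and $(s,p)\neq(0,\infty)$. Put*
$$\alpha=\Big(1+\frac su+\frac1{\max(p,2)}\Big)^{-1}.$$
*For small $\varepsilon$, with constants that also depend on $s,u,p$,*
$$c\,\varepsilon^{-\alpha}\le\log k_L(\varepsilon)\le C\varepsilon^{-\alpha}\log^{L+4}(1/\varepsilon).$$
*The lower bound holds for the number of neurons alone, with arbitrary weights and arbitrary continuous activation functions in the shallow network.*

| Inputs | Ambient norm | $\alpha$ |
|---|---|---|
| Unit ball | $L^p$, $1<p\le2$ | $2/3$ |
| Unit ball | $L^p$, $2\le p<\infty$ | $p/(p+1)$ |
| Lipschitz curves | uniform | $1/2$ |
| Curves with two derivatives in $L^2$ | $L^2$ | $2/7$ |

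### 4.2 The extreme cases

**Corollary 4.** *Assume $H_a$, $H_b$ and $L\ge2$.*

1. *The size $k_L(\varepsilon)$ is finite for all $\varepsilon$ if and only if $d(\gamma)$ is finite for all $\gamma$. This holds when $K$ is compact. It holds for the unit ball of $L^p([0,1])$ exactly when $1<p<\infty$.*
2. *As $\varepsilon\to0$, $\log k_L(\varepsilon)$ is bounded by a power of $\log(1/\varepsilon)$ if and only if $d(\varepsilon)$ is.*

## 5 Alternative results and methods

### 5.1 Upper bounds

The closest earlier result is due to Venturi et al. (2022), following work on radial functions by Safran et al. (2019). For two hidden layers with Lipschitz activations, $\ell^1$ bounded weights and $w$ neurons in the first layer, their general bound is $\exp(O(\varepsilon^{-3}\log(w/\varepsilon)))$ neurons.

To compare, take for $V$ the span of those $w$ weights, so that $d\le w$. Theorem 1 then gives $\exp(C\varepsilon^{-1}\log^{L+4}(2w/\varepsilon))$ at every fixed depth. The power $\varepsilon^{-1}$ is optimal in general, since the cube $[-1,1]^u$ has $n(\varepsilon)=\min(u,\lfloor1/\varepsilon\rfloor)$. The Euclidean ball has $n(\varepsilon)=\min(u,\lfloor\varepsilon^{-2/3}\rfloor)$.

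Dimension free bounds in mean square for product distributions appear in arXiv:2612.41251. Our upper bound is uniform, and so holds for all distributions.

### 5.2 Lower bounds

Separations between one and two hidden layers are known for heavy tailed inputs (Eldan and Shamir, 2016) and for Gaussian inputs (Bortolotto et al., 2026). They are also known on spheres and balls under a bound on the weights (Daniely, 2017; Safran et al., 2024). Safran (2026) allows unrestricted weights on a domain of exponential radius. Separations in norm are studied by Parkinson et al. (2024) and in arXiv:2612.20642. These works treat particular domains or distributions. We know of no earlier matching bounds for general input sets.

### 5.3 Origin of the tools

The pruning step is Maurey's sampling argument, as used by Barron (1993) and Barron and Klusowski (2018). Lemma 6 is new as far as we know. It follows the link between shattering and volume studied by Rudelson and Vershynin (2006), and uses sparse sums as sketching algorithms do (Cormode and Muthukrishnan, 2005).

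Lemma 7 is an approximation counterpart of the quantum algorithms for nested expectations of Sun et al. (2026). Its direct proof combines three known ideas:

- the matrix that Belovs (2023) attaches to two distributions with equal marginals;
- a resolvent form of the device by which Kothari and O'Donnell (2023) replace a uniform bound with a variance;
- the logarithmic commutator estimate for Lipschitz functions, which goes back to Farforovskaya (see Aleksandrov and Peller, 2011).

The lower bound uses inner products as in Daniely (2017), and a dual polynomial in the manner of Špalek (2008) and Sherstov (2011).

## 6 Conclusion

We have determined, up to logarithmic factors in the exponent, the size of the hidden layer needed to replace a deep functional MLP. It is governed by the critical dimension of the inputs, and two hidden layers are already about as hard to imitate as any fixed number. Smoothness lowers the exponent, but no finite number of derivatives makes the cost polynomial.

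We do not determine the logarithmic factors, and we do not treat unbounded depth. For nonconvex sets, only the upper bound applies, through the symmetric convex hull. When the shattering is not linear, we do not know whether the exponential lower bound survives unrestricted weights.

## 7 Proofs

Constants may change from line to line. A symmetric convex set $A\subset[-1,1]^M$ *shatters* a set of coordinates with margin $t$ if its projection on them contains the cube of half side $t$. We use the following theorem of Alon et al. (1997), in the form given by Anthony and Bartlett (1999, Theorem 12.8).

**Covering theorem.** *If $A$ shatters no set of $d\ge1$ coordinates with margin $t$, then it is covered by at most $\exp(Cd\log^2(2+M/t))$ balls of radius $4t$ for the uniform norm.*

We also need two properties of numerical MLP, whose input weights we measure in the $\ell^1$ norm.

**Lemma 5.** *Assume $H_b$.*

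1. *If $0<\delta\le1\le a$, a 1-Lipschitz function on $[-a,a]$ is within $\delta$ of an MLP with one hidden layer whose number of neurons and norm are at most $C(a/\delta)^2$.*
2. *A smooth compactly supported function on $\mathbb R$ is a uniform limit of MLP with one hidden layer and bounded norms. The same holds on $[-1,1]^4$ for a smooth function on $\mathbb R^4$.*

**Proof of Lemma 5.** Normalize $S$ affinely so that $S(-\infty)=0$ and $S(\infty)=1$. It is bounded and Lipschitz, and it is computed by at most two neurons.

(1) Write $\varphi(t)=\varphi(-a)+\int_{-a}^a\varphi'(b)\mathbf 1_{t>b}\,db$. The function $S-\mathbf 1_{(0,\infty)}$ is integrable, so replacing the indicator with $S(\lambda(t-b))$ costs at most $C/\lambda$. Rounding $b$ to a grid of mesh $h$ in this last expression costs at most $Ca\lambda h$. Take $\lambda=C/\delta$ and $h=c\delta^2/a$. The norm is at most $Ca\lambda$.

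(2) Let $\kappa=S'$, and write $v_\lambda(t)=\lambda v(\lambda t)$ for any function $v$. The Fourier transform $\hat\kappa$ is $C^1$ and $\hat\kappa(0)=1$. A compactly supported $C^1$ function is the transform of an integrable function, so there is $w\in L^1$ with $\hat w\hat\kappa=1$ on some interval $[-a,a]$.

A Littlewood–Paley decomposition gives $\varphi'=\sum_{j\ge0}\psi_j$, where $\psi_j$ has spectrum in $[-a2^j,a2^j]$ and $\|\psi_j\|_1\le C4^{-j}(\|\varphi'\|_1+\|\varphi'''\|_1)$. With $c_j=\operatorname{Re}(\psi_j*w_{2^j})$ we have $\psi_j=c_j*\kappa_{2^j}$. Integration gives
$$\varphi(t)=\sum_j\int c_j(b)S(2^j(t-b))\,db,\qquad\sum_j2^j\|c_j\|_1\le C(\|\varphi'\|_1+\|\varphi'''\|_1).$$
Truncating and discretizing this formula proves the first claim.

On $[-1,1]^4$, a smooth function is a series of terms $\cos(\omega\cdot x+b_\omega)$, $\omega\in\mathbb Z^4$, with rapidly decreasing coefficients. After a cutoff in the variable $\omega\cdot x/\|\omega\|_1$, the bound above gives norm $C\|\omega\|_1^3$ for each nonconstant term. These bounds are summable against the coefficients. ∎

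### Proof of the upper bound in Theorem 1

We may assume $\Lambda<\infty$. The proof has four parts:

1. We prune the network to a tree.
2. We show that few linear measurements nearly determine the leaves.
3. We approximate the tree near any given point by low order interactions.
4. We assemble these local approximations in one hidden layer.

**Part 1.** Let $\mathcal U_0$ be the unit ball of $V$. Let $\mathcal U_l$ be the convex hull of the maps $\varphi\circ U$, where $U\in\mathcal U_{l-1}$ and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. If $\|H\|\le1$, then $H-H(0)\in\mathcal U_L$. This follows by induction from Definition 1, using
$$U_j=\frac{H_j-H_j(0)}{\|H_j\|},\qquad\varphi_j(t)=\operatorname{sign}(a_j)\,\frac{T(H_j(0)+\|H_j\|t)-T(H_j(0))}{\|H_j\|}$$
and omitting terms of zero norm.

For independent random signs $\sigma_j$, put
$$r_m=\sup_{U_1,\dots,U_m\in\mathcal U_0}\mathbb E\sup_{g\in K}\frac1m\sum_{j=1}^m\sigma_jU_j(g).$$
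Replacing $\mathcal U_0$ with $\mathcal U_l$ does not increase this quantity. Indeed, Jensen's inequality removes the convex combinations, and the contraction principle removes the functions $\varphi$ (Ledoux and Talagrand, 1991, Theorem 4.12, in the form without absolute values).

Write $U\in\mathcal U_l$ as the expectation of a random term $\varphi\circ U'$, and draw $m$ independent terms. By symmetrization, each one sided supremum of the difference between $U$ and their average has expectation at most $2r_m$. Both suprema are nonnegative, as $0\in K$. Some draw is therefore within $4r_m$ of $U$ on $K$. Repeating this at each level gives a total error of at most $4Lr_m$.

Let $t=\varepsilon/(128L)$. The covering theorem and the maximal inequality for finitely many Rademacher sums give
$$r_m\le4t+C\sqrt{(d(t)+1)/m}\,\log(2+m/t).$$
Hence $4Lr_m\le\varepsilon/4$ for some $m$ with $\log m\le C\Lambda$. With $M=m^L$, we obtain
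$$\sup_{g\in K}|H(g)-H(0)-U(z(g))|\le\varepsilon/4,\qquad z(g)=(\langle f_i,g\rangle)_{i\le M},\quad\|f_i\|\le1.\tag{1}$$

Here $U$ is a *tree function* with $L$ levels: each leaf reads its own coordinate, and each inner node computes $\frac1m\sum_j\varphi_j(U_j)$ from its $m$ children. Every node vanishes at $0$ and is 1-Lipschitz for the uniform norm.

**Part 2.** For $x\in\mathbb R^M$, write $|x|_2^2=\frac1M\sum_ix_i^2$.

**Lemma 6.** *Let $A\subset[-1,1]^M$ be symmetric and convex, and suppose that it shatters no $n$ coordinates with margin $\gamma$. Put $\lambda=\log(3+n+M/\gamma)$. There is a subspace $Y$ of codimension at most $Cn\lambda^5$ such that $|x|_2\le C\gamma\lambda^{3/2}$ on $A\cap Y$.*

**Proof of Lemma 6.** By the covering theorem, there is a power of two $N\le Cn\lambda^2$ such that fewer than $2^N$ cubes of side $8\gamma$ cover $A$. Thus
$$\text{every projection of }A\text{ on }N\text{ coordinates has volume less than }(16\gamma)^N.\tag{2}$$
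We call $1,2,4,\dots,N$ the *scales*. Their number is $\ell\le C\lambda$.

*A coordinate section.* Fix a scale $m$ and set $A_0=A$. If $A_j$ shatters a set $I_{j+1}$ of $N/m$ coordinates with margin $8m\gamma$, let $A_{j+1}$ consist of the points of $A_j$ that vanish on $I_{j+1}$. The sets $I_j$ are disjoint.

Suppose that $m$ steps are possible. Let $v_j$ be the volume of the projection of $(A_j+\dots+A_{m-1})/m$ on $I_{j+1}\cup\dots\cup I_m$, with $v_m=1$. Above each point of $[-8\gamma,8\gamma]^{I_{j+1}}$, this projection contains a translate of the next one, because $A_{j+1},\dots,A_{m-1}$ vanish on $I_{j+1}$. By Fubini's theorem, $v_j\ge(16\gamma)^{N/m}v_{j+1}$. Thus $v_0\ge(16\gamma)^N$. This contradicts (2), since $(A_0+\dots+A_{m-1})/m\subset A$.

The procedure therefore stops earlier. Let $A'$ consist of the points of $A$ that vanish on all coordinates selected at all scales. There are at most $\ell N$ such coordinates. For each scale $m$, the set $A'$ shatters no $N/m$ coordinates with margin $8m\gamma$.

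From now on we measure coordinates in units of $32\gamma$. The case $m=N$ shows that $A'\subset[-N,N]^M$. By the covering theorem, $A'$ has nets $\mathcal N_m$ of uniform radius $m$ with
$$\log|\mathcal N_m|\le B/m,\qquad\text{for some }B\text{ with }N\ell\le B\le CN\lambda^2.$$

*Random sparse sums.* Let $J$ be the least multiple of $4N$ above $1000B$. For each scale $m$, draw $J$ linear forms $x\mapsto x_{i_1}+\dots+x_{i_m}$, all indices being independent and uniform. For $y\in\mathcal N_m$, put
$$I(y)=\{i:|y_i|>m\},\qquad I'(y)=\{i:|y_i|>(8\ell+1)m\}.$$
Call $y$ *light* if $|I(y)|\le M/(16m)$. Call it *peaked* if it is light and $|I'(y)|\ge M/m^2$. We claim that the following three properties hold together with positive probability.

(a) For every net point $y$ that is not light, some form of scale 1 has its index in $I(y)$.

(b) For every peaked $y\in\mathcal N_m$, at least $J/(4m)$ forms of scale $m$ have an index in $I'(y)$. Select the first $J/(4m)$ of them, and *mark* in each the first index that lies in $I'(y)$.

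(c) For every such $y$, every scale $l\le m$ and every light $y'\in\mathcal N_l$, at most $J/(16l)$ unmarked indices of the selected forms lie in $I(y')$. Indices are counted with multiplicity.

For a given $y\in\mathcal N_m$, (a) fails with probability at most $e^{-J/(16m)}$. The same holds for (b) by Chernoff's bound, because a form meets $I'(y)$ with probability at least $1-e^{-1/m}\ge1/(2m)$.

For (c), condition on the position of the first index in $I'(y)$, or on its absence, in each form. The selected forms have fewer than $J/4$ unmarked indices. These are independent, and each is uniform either on all coordinates or on the complement of $I'(y)$. Each lies in $I(y')$ with probability at most $1/(8l)$. By Chernoff's bound, (c) fails for a given pair $(y,y')$ with probability at most $e^{-J/(96l)}$.

There are at most $e^{2B/l}$ pairs for given $l\le m$. The total failure probability is therefore at most $2\ell e^{-60\ell}+\ell^2e^{-8\ell}<1$. We fix forms that satisfy (a), (b) and (c).

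*The radius of the section.* Let $x\in A'$ be annihilated by all these forms, and choose $y_m\in\mathcal N_m$ within $m$ of $x$ for each scale. Since $x$ has no zero on $I(y_m)$, property (a) shows that every $y_m$ is light.

Suppose that some $y_m$ is peaked. By (c) with $l=m$, at least $J/(8m)$ selected forms have no unmarked index in $I(y_m)$. For $i\notin I(y_m)$, considering the smallest scale $l$ with $i\notin I(y_l)$ gives
$$|x_i|\le2+\sum_{l<m}4l\,\mathbf 1_{i\in I(y_l)}.$$
By (c), the sum of $|x_i|$ over the unmarked indices of these forms is at most $J/2+\ell J/4\le\ell J$. In one of the forms it is thus at most $8\ell m$. The marked index of that form has $|x_i|>8\ell m$, so the form does not vanish at $x$. This is a contradiction.

Hence no $y_m$ is peaked. For each scale $m$, fewer than $M/m^2$ coordinates therefore satisfy $|x_i|>10\ell m$. Summing over scales,
$$|x|_2^2\le(10\ell)^2+\sum_m(20\ell m)^2/m^2\le500\,\ell^3.$$
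We have imposed at most $\ell(N+J)\le Cn\lambda^5$ linear conditions. Returning to the original units proves the lemma. ∎

**Part 3.** Let $X\subset[-1,1]$ be finite. Denote by $\mathcal V_D$ the space of sums of functions on $X^M$ that each depend on at most $D$ coordinates.

**Lemma 7.** *Let $U$ be a tree function with $L$ levels. Let $x^0\in\mathbb R^M$ and $\sigma>0$, and let $D,j\ge1$ be integers. There is $\Phi\in\mathcal V_{2D}$ such that, on $X^M$,*
$$|U(x)-\Phi(x)|\le w(x):=(C_0j)^L\Big(\frac{\sigma+|x-x^0|_2^2/\sigma}{D}+2^{-j}\Big),$$
*where $C_0$ is an absolute constant.*

**Proof of Lemma 7.** We apply duality for the norm $\max|\cdot|/w$. A nonzero signed measure that annihilates $\mathcal V_{2D}$ is a multiple of $P_+-P_-$, where $P_\pm$ are probability measures with disjoint supports that agree on $\mathcal V_{2D}$. It is therefore enough to prove, for any such pair,
$$|\mathbb E_+U-\mathbb E_-U|\le\mathbb E_+w.\tag{3}$$

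*A signed coupling.* The inner products of $L^2(P_+)$ and $L^2(P_-)$ agree on $\mathcal V_D$. Choose real orthonormal functions $e$ with levels $|e|\le D$ and $e\in\mathcal V_{|e|}$, such that those of level at most $l$ span $\mathcal V_l$ modulo null functions. The only function of level 0 is the constant 1. For complex functions $\alpha,\beta$, put $\alpha_e=\mathbb E_+[\alpha e]$ and $\beta_e=\mathbb E_-[\beta e]$. Define a matrix $\Gamma$ by
$$\Gamma(\alpha,\beta)=\sum_{x,y}\Gamma_{xy}\alpha(x)\beta(y)=\sum_e\Big(1-\frac{|e|}D\Big)\alpha_e\beta_e.$$

For any matrix $Z$, let $\|Z\|$ be the supremum of $|Z(\alpha,\beta)|$ over $|\alpha|,|\beta|\le1$. Multiplying the entries by $a(x)b(y)$ multiplies this norm by at most $\|a\|_\infty\|b\|_\infty$. Bessel's inequality gives $\|\Gamma\|\le1$. Moreover, $\Gamma(\alpha,1)=\mathbb E_+\alpha$ and $\Gamma(1,\beta)=\mathbb E_-\beta$. The seminorm
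$$[h]=\big\|\big(\Gamma_{xy}(h(x)-h(y))\big)_{x,y}\big\|$$
therefore satisfies $|\mathbb E_+h-\mathbb E_-h|\le[h]$. We bound $[U]$ by going up the tree.

*The leaves.* Let $h$ be a complex function of one coordinate, and put $h_{ee'}=\mathbb E_+[hee']$. If $|e|<D$, then $he\in\mathcal V_{|e|+1}$, so $he=\sum_{e'}h_{ee'}e'$ almost everywhere for both measures. Also, $h_{ee'}=0$ when the levels differ by more than one. Consequently
$$\Gamma(h\alpha,\beta)-\Gamma(\alpha,h\beta)=\frac1D\sum_{e,e'}(|e'|-|e|)\,h_{ee'}\,\alpha_{e'}\beta_e.$$
Only the blocks of $(h_{ee'})$ between adjacent levels contribute, and each has operator norm at most $\|h\|_\infty$. By the Cauchy–Schwarz inequality,
$$|\Gamma(h\alpha,\beta)-\Gamma(\alpha,h\beta)|\le\frac2D\|h\|_\infty\|\alpha\|_{L^2(P_+)}\|\beta\|_{L^2(P_-)}.$$
Let $v(x)=x_i-x_i^0+\mathrm i\sigma$ and $h=1/v$, so that $x_i-y_i=-v(x)v(y)(h(x)-h(y))$. Applying the last bound to $v\alpha$ and $v\beta$ gives
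$$[x_i]\le\frac{2}{D\sigma}\big(\sigma^2+\mathbb E_+(x_i-x_i^0)^2\big).\tag{4}$$

*The inner nodes.* We claim that for real $h$ with $|h|\le1$ and 1-Lipschitz $\varphi$,
$$[\varphi\circ h]\le C\big(j[h]+2^{-j}\big).\tag{5}$$
Put $\Delta_{xy}=h(x)-h(y)$ and $\Delta^\varphi_{xy}=\varphi(h(x))-\varphi(h(y))$. Products and functions of matrices are taken entrywise.

First let $Z$ be supported where $|\Delta|\le s$, and put $a=\lfloor h/s\rfloor$. Then $Z=Z_{-1}+Z_0+Z_1$, where $Z_l$ keeps the entries with $a(x)-a(y)=l$. The identity $Z_l=\int_0^1e^{2\pi\mathrm i\tau(a(x)-a(y)-l)}Z\,d\tau$ shows that $\|Z_l\|\le\|Z\|$. On the support of $Z_l$,
$$\Delta^\varphi_{xy}=\big(\varphi(h(x))-\varphi(sa(x))\big)-\big(\varphi(h(y))-\varphi(sa(y)+sl)\big).$$
The first term is a function of $x$ bounded by $s$, and the second is a function of $y$ bounded by $2s$. Thus
$$\|Z\Delta^\varphi\|\le9s\|Z\|.\tag{6}$$

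Now fix a smooth $\kappa$ supported in $[-1,1]$ with $\kappa(0)=1$, and let $\Gamma_s=\Gamma\,\kappa(\Delta/s)$. Multiplication by $e^{\mathrm i\tau\Delta}$ preserves the norm. Fourier inversion of $\kappa$ and the identity $1-e^{\mathrm it\Delta}=-\mathrm i\int_0^t\Delta e^{\mathrm i\tau\Delta}d\tau$ therefore give
$$\|\Gamma_s\|\le C,\qquad\|\Gamma-\Gamma_s\|\le C[h]/s.$$
Decompose
$$\Gamma=(\Gamma-\Gamma_1)+\sum_{l=0}^{j-1}(\Gamma_{2^{-l}}-\Gamma_{2^{-l-1}})+\Gamma_{2^{-j}},$$
and apply (6) with $s=2$, $s=2^{-l}$ and $s=2^{-j}$ respectively. The last term contributes at most $C2^{-j}$, and each other term at most $C[h]$. This proves (5).

By (5) and the triangle inequality at each level,
$$[U]\le(Cj)^L\Big(\frac1M\sum_i[x_i]+2^{-j}\Big).$$
Together with (4), this gives (3). ∎

**Part 4.** Let $n=n(\varepsilon)+1$ and $\gamma=n\varepsilon$, so that $d(\gamma)<n$. Consider
$$A=\tfrac12\big(z(K)+[-\varepsilon,\varepsilon]^M\big).$$
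If $A$ shattered $n$ coordinates with margin $\gamma$, the remark after Definition 3 would show that $K$ shatters $n$ weight functions with margin $2\gamma-\varepsilon\ge\gamma$. So Lemma 6 applies, with $\lambda\le C\Lambda$. It gives a subspace $Y$ of codimension $J\le Cn\Lambda^5$ such that $|x|_2\le\rho:=Cn\varepsilon\Lambda^{3/2}$ on $A\cap Y$.

An Auerbach basis of $\ell_\infty^M/Y$ provides vectors $a_1,\dots,a_J$ with $\|a_l\|_1=1$ and
$$\operatorname{dist}_\infty(x,Y)\le\sum_l|a_l\cdot x|.$$
Put $\zeta(g)=(z(g),a_1\cdot z(g),\dots,a_J\cdot z(g))$. Each coordinate of $\zeta$ is a weight function of norm at most one.

Let $\delta=1/\lceil8(J+1)/\varepsilon\rceil$ and $X=\delta\mathbb Z\cap[-1,1]$. For $y\in X^J$, choose $g_y\in K$ with $|a_l\cdot z(g_y)-y_l|\le\delta$ for all $l$. If there is none, take $g_y=0$.

Suppose that $(x,y)\in X^{M+J}$ is within uniform distance $\delta$ of $\zeta(g)$, with $g\in K$. Then $z((g-g_y)/2)$ is within $J\delta\le\varepsilon$ of a point of $Y$, and that point belongs to $2A$. Hence
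$$|x-z(g_y)|_2\le\delta+2(2\rho+\varepsilon)\le\sigma:=4\rho+3\varepsilon.$$

Choose $j\le C\Lambda$ with $(C_0j)^L2^{-j}\le\varepsilon/16$, and put
$$D=\lceil32(C_0j)^L\sigma/\varepsilon\rceil\le Cn\Lambda^{L+3/2}.$$
Let $\Phi(\cdot,y)$ be given by Lemma 7 with $x^0=z(g_y)$. Then $\Phi$ is a sum of functions of at most $D'=2D+J$ coordinates of $(x,y)$. Since $\sigma\ge3\varepsilon$ and $|x-x^0|_2\le2$, we have $|\Phi|\le2/\varepsilon$ everywhere. Moreover,
$$|\Phi(x,y)-U(z(g))|\le\varepsilon/8+\delta\le\varepsilon/4\quad\text{if }\|(x,y)-\zeta(g)\|_\infty\le\delta.\tag{7}$$

Extend $\Phi$ to the torus $[-\pi,\pi)^{M+J}$ by rounding each coordinate to the nearest point of $X$. Let $\Psi$ be its convolution with the Fejér kernel of degree $F$ in each coordinate. This kernel has mass at most $C/(F\delta)$ outside $[-\delta/2,\delta/2]$. With $F=\lceil C(M+J)/(\delta\varepsilon^2)\rceil$, inequality (7) and a union bound give
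$$\sup_{g\in K}|\Psi(\zeta(g))-U(z(g))|\le\varepsilon/2.$$

Each frequency of $\Psi$ has at most $D'$ nonzero entries. So $\Psi(\zeta(g))$ is a sum of at most $Q=((M+J)(2F+1))^{D'}$ terms $a\cos(b+\langle f,g\rangle)$, with $|a|\le2/\varepsilon$, $f\in V$ and $\|f\|\le D'F$.

Approximate each cosine within $\varepsilon^2/(8Q)$ by Lemma 5(1), and add the constant $H(0)$. By (1), the resulting network is within $\varepsilon$ of $H$ on $K$. Its number of neurons and its norm are at most
$$(QD'F/\varepsilon)^C\le e^{CD'\Lambda}\le\exp(Cn\Lambda^{L+4}).\qquad∎$$

### Proof of Theorem 2

Let $\gamma=n\varepsilon$, $m=\lfloor n/C_1\rfloor$ and $N=64m$, where $C_1\ge256$ is chosen below. We keep $4N$ of the shattered weight functions. We take $G$ continuous, by multi-affine interpolation of its values at the vertices, and linear in case 2. The torus $\mathbb T^N$ carries its uniform probability measure.

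*The target.* For $\theta\in\mathbb T^N$, let $e(\theta)=(\cos\theta_i,\sin\theta_i)_{i\le N}$. Define
$$g(\theta,\theta')=\tfrac12G(e(\theta),0)+\tfrac12G(0,e(\theta'))\in K.$$
On this input, the weight functions multiplied by $2/\gamma$ return the coordinates of $e(\theta)$ and $e(\theta')$.

Fix $\eta>0$ such that $\Omega=\{t\in\mathbb T:|\cos t|\ge\eta\}$ has measure at least $e^{-1/256}$. Let $\chi$ be smooth, equal to 0 on $(-\infty,-\eta]$ and to 1 on $[\eta,\infty)$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $|\varphi|\le\varphi(0)=1$. Put
$$H_0(\theta,\theta')=\varphi\Big(\sum_{i=1}^N\chi(\cos(\theta_i-\theta_i'))-\frac N2\Big).$$

Each summand is a fixed smooth function of four of the coordinates above. By Lemma 5(2), $H_0$ is a uniform limit, on these inputs, of functional MLP with two hidden layers and norm at most $CN/\gamma$. The same lemma lets us append layers that approximate the identity on $[-2,2]$, each at the cost of a constant factor in the norm.

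So, for $a=\gamma/(CN)$, there is a network $H$ with $L$ hidden layers and $\|H\|\le1$ that is within $a/32$ of $aH_0$ on these inputs. We choose $C_1$ so that $a\ge32\varepsilon$.

*A dual function.* Let $W=\{-1,1\}\cup\{2j:|j|\le m\}$. On $W$, let $\nu(s)$ be proportional to $\prod_{t\in W\setminus\{s\}}(s-t)^{-1}$, with $\nu(0)=1$. Set $\nu=0$ elsewhere. As a divided difference, $\nu$ annihilates polynomials of degree at most $2m+1$. For $0<|j|\le m$,
$$|\nu(2j)|=\frac{(m!)^2}{(m+j)!\,(m-j)!\,(4j^2-1)}\le\frac1{4j^2-1}.$$
The even points thus carry absolute mass at most 2. Since $\nu(1)=\nu(-1)$ and $\sum\nu=0$, we get $\sum|\nu|\le4$.

Let $\Omega_s$ be the set of $t\in\Omega^N$ with exactly $N/2+s$ positive cosines. For $|s|\le2m$, the standard lower bound on binomial probabilities gives
$$|\Omega_s|\ge\frac{e^{-N/256}\,e^{-4s^2/N}}{N+1}\ge\frac{e^{-m/2}}{N+1}.$$
Define $\psi=\sum_s\nu(s)\mathbf 1_{\Omega_s}/|\Omega_s|$. Then $\|\psi\|_1\le4$ and $\|\psi\|_2^2\le16(N+1)e^{m/2}$.

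The mean over $\Omega_s$ of a function of at most $2m+1$ coordinates is a polynomial in $s$ of degree at most $2m+1$. To see this, condition on the signs of the cosines and symmetrize the resulting function of $2m+1$ bits (Minsky and Papert, 1969). Hence $\hat\psi(\omega)=0$ unless $\omega$ has at least $2m+2$ nonzero entries.

As $\psi$ is even in each variable, $\hat\psi$ is real and constant on each orbit $O$ of $\mathbb Z^N$ under sign changes. An orbit on which it is nonzero has at least $4^{m+1}$ elements. Since $e^{1/2}<2$,
$$\tau^2:=\sum_O\hat\psi(O)^2\le4^{-m-1}\|\psi\|_2^2\le C2^{-m}.$$

We identify a map on $K$ with its composition with $g(\theta,\theta')$, and put
$$I(R)=\iint R(\theta,\theta')\,\psi(\theta-\theta')\,d\theta\,d\theta'.$$
Then $I(H_0)=\nu(0)=1$ and $I(1)=0$. Let $P$ be the law of $g(\theta,\theta')$ when $(\theta,\theta')$ has density $\frac12\big(1+|\psi(\theta-\theta')|/\|\psi\|_1\big)$. If $\|H-R\|_{L^2(P)}\le\varepsilon$, then $\|aH_0-R\|_{L^2(P)}\le a/16$. This implies
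$$I(R)\ge a/2,\qquad\|R\|_{L^2(\mathbb T^{2N})}\le2a.\tag{8}$$

*Case 1.* A 1-Lipschitz function on $[-1,1]$ that vanishes at 0 extends to a $2\pi$-periodic 1-Lipschitz function. By the Parseval and Cauchy–Schwarz inequalities, its Fourier coefficients have absolute sum at most $C$.

Now $g(\theta,\theta')$ is the sum of a function of $\theta$ and a function of $\theta'$. Up to a constant, $R$ is therefore a series of products $\alpha(\theta)\beta(\theta')$ with $|\alpha|=|\beta|=1$, whose coefficients have absolute sum at most $C\|R\|$. Each product satisfies $|I(\alpha\beta)|\le\max|\hat\psi|\le\tau$. By (8), $\|R\|\ge ca2^{m/2}\ge\varepsilon e^{cn}$ when $n$ is large enough.

*Case 2.* As $G$ is linear, each term of $R$ is a function of an expression
$$\sum_i\rho_i\cos(\theta_i-b_i)+\sum_i\rho_i'\cos(\theta_i'-b_i').$$
After translation by $(b,b')$, the term is even in every variable. For $\omega,\omega'$ in one orbit $O$, its integral against $e^{\mathrm i(\omega\cdot\theta-\omega'\cdot\theta')}$ thus equals $e^{\mathrm i\omega\cdot b}e^{-\mathrm i\omega'\cdot b'}$ times a number that depends only on $O$. This matrix has rank at most one.

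The corresponding matrix $R_O$ for $R$ has rank at most $k$, so $|\operatorname{tr}R_O|\le\sqrt k\,\|R_O\|_{\mathrm{HS}}$. By the Cauchy–Schwarz and Bessel inequalities,
$$|I(R)|=\Big|\sum_O\hat\psi(O)\operatorname{tr}R_O\Big|\le\sqrt k\,\tau\,\|R\|_{L^2(\mathbb T^{2N})}.$$
With (8), this gives $k\ge1/(16\tau^2)\ge e^{cn}$ when $n$ is large enough. ∎

### Proof of the lower bound in Theorem 1

The exponential bound follows from Theorem 2(1) when $n(\varepsilon)\ge C$, and from $k_L\ge1$ otherwise.

For the other bound, suppose that $K$ shatters $f_1,\dots,f_N$ with margin $\gamma=C_2\varepsilon$. Put $H_0(g)=\frac1N\sum_i(\langle f_i,g\rangle/\gamma)^2$. By Lemma 5(2), for $a=\gamma/C$ there is a network $H$ with $L$ hidden layers and $\|H\|\le1$ that is within $a/200$ of $aH_0$ wherever all $|\langle f_i,g\rangle|\le\gamma$.

Let $R$ have $k$ neurons, and let $\pi:E\to\mathbb R^k$ collect their weight functions. By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. Suppose that $(1+4/\gamma)^k<e^{N/8}$. Comparing volumes in the span of $\pi(K)$, we find two such vectors $\sigma\ne\sigma'$ and a point $g'\in K$ with
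$$\pi\big(G(\sigma)-G(\sigma')\big)=\gamma\,\pi(g').$$

The input $g=(G(\sigma)-G(\sigma')-\gamma g')/3$ lies in $K$ and satisfies $R(g)=R(0)$. All the numbers $|\langle f_i,g\rangle|$ are at most $\gamma$, and at least $N/4$ of them are at least $\gamma/3$. Thus $H_0(g)-H_0(0)\ge1/36$, and $\sup_K|H-R|>\varepsilon$ if $C_2$ is large enough. Therefore
$$k_L(\varepsilon)\ge\frac{N}{8\log(1+4/\gamma)}\ge\frac{N\gamma}{32}.\qquad∎$$

### Proof of Corollary 3

Let $r=\max(p,2)$ and $\beta=s/u+1/r$. We show that the best margin for $N$ weight functions is of order $N^{-\beta}$, and that a linear shattering attains this order.

Suppose that $K$ shatters $f_1,\dots,f_N$ with margin $\gamma$. The set $K$ is covered by at most $2^{N/2}$ balls of $L^p$ of radius $CN^{-s/u}$ (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967; the case $s=0$ is trivial). One ball, with center $g_0$, contains $G(\sigma)$ for at least $2^{N/2}$ sign vectors.

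By the Sauer–Shelah lemma, these vectors realize all sign patterns on a set $I$ with $|I|\ge N/10$. Choose an input $g_\sigma$ in the ball for each pattern, and average over patterns. Since $L^q$ has type $\min(q,2)$,
$$\gamma|I|=\mathbb E\sum_{i\in I}\sigma_i\langle f_i,g_\sigma-g_0\rangle\le CN^{-s/u}\,\mathbb E\Big\|\sum_{i\in I}\sigma_if_i\Big\|_q\le CN^{-s/u}|I|^{1-1/r}.$$
Thus $\gamma\le CN^{-\beta}$.

Conversely, let $N$ be a power of two and $t=\lceil N^{1/u}\rceil$. Take $N$ disjointly supported translates $\psi_i$ of a fixed smooth bump contracted by the factor $t$. For $\|y\|_p\le1$ and $\|b\|_q\le1$, put
$$g_y=c\,t^{u/p-s}\sum_iy_i\psi_i,\qquad f_b=c\,t^{u/q}\sum_ib_i\psi_i.$$
Then $g_y\in K$, $\|f_b\|_q\le1$ and $\langle f_b,g_y\rangle=c't^{-s}\,b\cdot y$ for a constant $c'>0$.

Let $x\in[-1,1]^N$. If $p\ge2$, take the coordinate vectors for $b$, and $y=N^{-1/p}x$. If $p<2$, let $h_i$ be the rows of a Hadamard matrix, and take $b=N^{-1/q}h_i$ and $y=N^{-1/2-1/p}\sum_ix_ih_i$. In both cases we obtain a linear shattering with margin at least $cN^{-\beta}$.

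It follows that $n(\varepsilon)$ is of order $\varepsilon^{-1/(1+\beta)}=\varepsilon^{-\alpha}$, and that $\Lambda\le C\log(1/\varepsilon)$. Theorems 1 and 2(2) give the result. ∎

### Proof of Corollary 4

(1) The equivalence follows from Theorem 1. The inputs $G(\sigma)$ of a shattering are $2\gamma$-separated, so $d$ is finite when $K$ is compact. The case $1<p<\infty$ is covered by Corollary 3. The unit ball of $L^\infty$ shatters any number of normalized indicators of disjoint intervals with margin 1. The unit ball of $L^1$ shatters any number of Rademacher functions with margin 1.

(2) One direction follows from the upper bound and $n(\varepsilon)\le d(\varepsilon)$. Conversely, if $\log k_L(\varepsilon)$ is bounded by a power of $\log(1/\varepsilon)$, the lower bound shows that $n(\varepsilon)$ is too. For small $\varepsilon$ we then have $(n(\varepsilon)+1)\varepsilon\le\sqrt\varepsilon$, and hence $d(\sqrt\varepsilon)\le n(\varepsilon)$. ∎
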